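# Optimal Data-Dependent Guarantees for Multi-Item Profit Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who tunes a pricing mechanism or an auction on sampled valuations needs to know how far average profit on the sample can be from expected profit. Balcan, Sandholm, and Vitercik bounded this gap for every class whose profit is piecewise linear in $d$ parameters. With $t$ boundary hyperplanes per valuation, profit range $U$, and $N$ samples, the sharpest known form of their bound is $O(U\sqrt{d\log(t+1)/N})$. We replace it with the value of a convex program that accounts for the parameter directions on which each subsample depends. Up to a constant factor the new bound is never larger, and it can be approximated in polynomial time. Under power-law demand for bundles, it doubles the exponent of the convergence rate. We prove that it is optimal up to a universal constant for every configuration of directions and profit ranges, and we give a matching lower bound for learning algorithms. As a by-product, we determine the empirical Rademacher complexity of linear classifiers on an arbitrary point set, up to a universal constant.

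## 1 Introduction

Sellers rarely know the distribution of their buyers' values, but they often have samples from it. A common approach is to fix a parameterized class of mechanisms and search it for one that earns a high profit on the sample. A *generalization guarantee* justifies this approach by bounding the difference between average and expected profit for all mechanisms in the class at once.

Balcan et al. [2017] obtained such guarantees for many classes from one theorem. Suppose the $d$-dimensional parameter space splits into $r$ regions, on each of which the profit from every sampled valuation is linear. Their Theorem 4.2 bounds the empirical Rademacher complexity by $O(U\sqrt{(\log r+d\log d)/N})$. When each valuation contributes $t$ hyperplanes, their Corollary 4.4 gives $O(U\sqrt{d\log(dt)/N})$. Standard counting sharpens the latter to
$$O\Big(U\sqrt{d\log(t+1)/N}\Big).\tag{1}$$
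We regard (1) as known. No better bound in terms of $d$, $t$, $U$, and $N$ is possible.

These bounds charge every valuation for every parameter. Yet a valuation often involves only a few directions of the parameter space, such as the prices of the bundles its buyers want. Some directions matter to most of the sample and others to a handful of valuations. In this paper,

> *we determine, up to a universal constant, the best guarantee that follows from knowing the directions on which each valuation depends.*

Suppose the profit from the $i$th valuation has range $U_i$, and that its slopes and boundary normals lie in a subspace $V_i$. For $b\ge1$, define
$$\Psi_b=\max\Big\{\sum_{i=1}^N U_i\sqrt{y_i}\ :\ y\in[0,1]^N,\ \ \sum_{i\in I}y_i\le b\,\dim\sum_{i\in I}V_i\ \text{ for all }I\subseteq[N]\Big\}.\tag{2}$$
Take $b=\log_2(t+1)$. We prove that the empirical Rademacher complexity is $O(\Psi_b/N)$ (Corollary 4.4). This follows from a theorem for arbitrary partitions that strengthens the main theorem of Balcan et al. Keeping only the constraint $I=[N]$ recovers (1). The program (2) can be approximated in polynomial time, which supplies the convex formulation that Balcan et al. suggest seeking in their conclusion.

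We then prove a converse. For every $t$ and every list of subspaces and ranges, some profit functions with that description have complexity at least $\Psi_b/(20N)$ (Theorem 5.1). For $t=1$ the bound is attained by ordinary item pricing with single-minded buyers, whichever bundles they want (Theorem 5.4). A population version of (2) gives the minimax loss of learning (Theorem 5.5). Table 1 lists some consequences.

| Setting | From earlier work | This paper |
|---|---|---|
| $t$ hyperplanes per valuation | $U\sqrt{db/N}$ | $\Psi_b/N$, optimal for every list $(V_i,U_i)$ |
| Non-linear pricing, $n$ buyers with $k$ bids each | $U\sqrt{K\log(nk+1)/N}$ | $U\sqrt{\log(nk+1)}\sum_q\min\{\mu_q,\sqrt{\mu_q/N}\}$, in expectation |
| The same, with $n,k$ fixed and power-law demand of exponent $3/2$ | $UN^{-1/6}$ | $UN^{-1/3}$ |
| Mixed bundling auctions with reserves, $m\ge2$ items | $U\sqrt{m(m+\log n)/N}$ | $U\sqrt{m\log(nm)/N}$ |

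Table 1: Bounds on Rademacher complexity, up to constants. Here $K$ is the number of bundles bid on in the sample, and $\mu_q$ is the probability that bundle $q$ receives a bid.

**Key challenges.** The subspaces $V_i$ overlap, so the problem does not split into independent groups of parameters. For the upper bound, we fix the mechanism that best fits random noise on the whole sample, and show that each subsample separately limits how well it can do so. The lower bound is harder. Shattering arguments are usually free to choose convenient directions, whereas here the directions are given and may be nearly degenerate. We plant a Gaussian parameter vector in a random labeling, with covariance adapted to the subspaces. We then use the Brascamp–Lieb inequality to show that the planting is hard to detect on every subsample.

## 2 Related literature

Morgenstern and Roughgarden [2016], Balcan et al. [2017], and Syrgkanis [2017] gave general frameworks for learning multi-item mechanisms. Balcan et al. [2021] extended the piecewise approach to algorithm design. Sharp counts of sign patterns, of the kind that give (1), are used by Goldberg and Jerrum [1995] and Bartlett et al. [2022]. Nguyen and Nguyen [2026] prove upper and lower bounds for piecewise polynomial tuning problems. These results measure the class by one global dimension or growth rate.

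Several papers adapt to the data in other ways. The journal version of the work we build on [Balcan et al., 2025] treats additive buyers with independent item values, as well as rare outliers with high values. Balcan et al. [2020] approximate the piecewise functions by simpler ones. Sharma [2026] uses the expected number of pieces for a scalar parameter. We are not aware of an earlier bound that is optimal for every arrangement of the subspaces $V_i$.

We borrow several ideas. Programs with a constraint for each set of coordinates describe the nonhierarchical random energy model of Bolthausen and Kistler [2006]. Testing a vector of correlations against itself is the usual proof of the level-1 inequality [O'Donnell, 2014]. The sum over $q$ in Table 1 is familiar from distribution estimation [Berend and Kontorovich, 2013]. Our change of coordinates is an approximate form of the radial isotropic position of Barthe [1998] and Forster [2002], and our coupling is that of Marton [1986]. For auctions, we count regions by lattice points, as is done in parametric inference [Pachter and Sturmfels, 2004; Elizalde and Woods, 2007].

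## 3 Preliminaries, notation, and the mechanism classes

There are $m$ goods, $n$ buyers, and finitely many allocations $Q=(q_1,\dots,q_n)$, each with a production cost $c(Q)$. A valuation profile $v=(v_1,\dots,v_n)$ is drawn from an unknown distribution $\mathcal D$. The mechanisms in a class $\mathcal A$ are indexed by vectors $p\in\mathcal X\subseteq\mathbb R^d$. For a sample $\mathcal S=(v^1,\dots,v^N)$, let $f_i(p)$ be the profit of mechanism $p$ on $v^i$. All profits lie in an interval of length $U$.

We write $y(I)=\sum_{i\in I}y_i$, and we call $a$ the *slope* of the affine function $p\mapsto a\cdot p+a_0$. The base of $\log$ is 2. Hidden constants are universal unless stated otherwise. We make the usual measurability assumptions.

### 3.1 Mechanism classes

**Pricing mechanisms.** Buyer $j$ pays $p\cdot a_j(q)$ for bundle $q$, where the vectors $a_j(q)$ are fixed and $a_j(0)=0$. *Item pricing* has $a_j(q)=q$. *Non-linear pricing* has one coordinate for each nonempty bundle. We assume that prices are monotone in the bundle for all $p\in\mathcal X$. Buyers arrive in a fixed order, and supply may be limited or unlimited.

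A buyer with *$k$ bids* lists $k$ nonempty bundles with values. Her value for any bundle is the largest value of a listed bundle inside it, or zero if there is none. Since prices are monotone, either an available listed bundle or the empty bundle maximizes her utility. She buys such a bundle, breaking ties by a fixed order. She is *single-minded* if $k=1$.

**Auctions with linear boosts.** Each allocation has a vector $a(Q)\in\mathbb Z^d$ with $\|a(Q)\|_1\le w$, where $w\ge 1$. Let
$$W(Q)=\sum_j v_j(q_j)-c(Q)+p\cdot a(Q),\qquad W_{-j}(Q)=W(Q)-v_j(q_j).$$
Let $Q^*$ and $Q^{-j}$ be their maximizers, with ties broken by a fixed order. The auction selects $Q^*$ and charges bidder $j$ the amount $W_{-j}(Q^{-j})-W_{-j}(Q^*)$. Two classes of Balcan et al. [2017] have this form with $w=m$. They are mixed bundling auctions with reserve prices (MBARPs), where $d=m+1$, and VCG auctions with reserves on a set $\mathcal B$ of bundles, where $d=|\mathcal B|$.

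### 3.2 Learning theory background

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The *empirical Rademacher complexity* is
$$\widehat{\mathcal R}_{\mathcal S}(\mathcal A)=\frac1N\,\mathbb E_\sigma\sup_{p\in\mathcal X}\sum_{i=1}^N\sigma_if_i(p).$$
It does not change when a constant is added to any $f_i$. The *estimation loss* of a mechanism is the amount by which its expected profit falls short of the supremum over $\mathcal A$.

**Theorem 3.1** (see Shalev-Shwartz and Ben-David [2014, Chapter 26]). *With probability at least $1-\delta$, the average and expected profits of every mechanism in $\mathcal A$ differ by at most $2\widehat{\mathcal R}_{\mathcal S}(\mathcal A)+O(U\sqrt{\log(2/\delta)/N})$. A maximizer of average profit has expected estimation loss at most $2\,\mathbb E\,\widehat{\mathcal R}_{\mathcal S}(\mathcal A)$.*

Given functions $g_i$ on $\mathcal X$, an index set $J$ is *shattered* if, for some targets $z_i$, the set $\{i\in J:g_i(p)>z_i\}$ ranges over all subsets of $J$ as $p$ varies. The *pseudo-dimension* of $(g_i)_{i\in I}$ is the largest size of a shattered $J\subseteq I$. The next theorem is Dudley's entropy integral combined with Haussler's covering bound, applied to the probability measure with weights proportional to $c_i^2$.

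**Theorem 3.2** ([Dudley, 1967; Haussler, 1995]). *There is a constant $C_0\ge1$ such that if functions $g_i:\mathcal X\to[0,1]$, $i\in I$, have pseudo-dimension at most $D$, then for all real $c_i$,*
$$\mathbb E_\sigma\sup_p\sum_{i\in I}\sigma_ic_ig_i(p)\le C_0\Big(D\sum_{i\in I}c_i^2\Big)^{1/2}.$$

We also use a standard count of sign vectors. Signs take values in $\{-1,0,1\}$.

**Lemma 3.3.** *For $t\ge1$, a collection of at most $ts$ affine functions with slopes in a $k$-dimensional subspace has at most $(16t)^k2^{s/4}$ sign vectors.*

*Proof.* Let $F(M,k)$ be the maximum for $M$ functions. A new function subdivides only the faces that meet its zero set, each into at most three parts. Hence $F(M,k)\le F(M-1,k)+2F(M-1,k-1)$, with $F(0,k)=F(M,0)=1$. For $0<z\le1$ this gives
$$F(M,k)\le\sum_{j\le k}2^j\binom Mj\le z^{-k}(1+2z)^M.$$
Take $z=1/(16t)$ and use $e^{1/8}\le2^{1/4}$. ∎

## 4 Generalization guarantees

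We begin with a case in which counting parameters and regions over the whole sample gives the wrong rate.

**Example 4.1.** Each sampled profile has one single-minded buyer with value 1. Of these buyers, $\sqrt N$ want distinct items, and the rest all want one further item. There are $\sqrt N+1$ relevant prices and $2^{\sqrt N+1}$ regions, so the earlier bounds are at least of order $N^{-1/4}$. However, each rare item contributes $O(1)$ to the Rademacher sum and the popular item contributes $O(\sqrt N)$. The complexity is therefore $O(N^{-1/2})$.

In this example the prices can be analyzed one at a time. Our main theorem needs no such separation. A *description* of the sample consists, for each $i$, of a finite partition $\mathcal P_i$ of $\mathcal X$, a subspace $V_i\subseteq\mathbb R^d$, and a number $U_i\ge0$, such that:

- on each region of $\mathcal P_i$, the function $f_i$ is affine with slope in $V_i$;
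- the values of $f_i$ lie in an interval of length $U_i$.

For $I\subseteq[N]$, let $r(I)$ be the number of regions in the common refinement of $(\mathcal P_i)_{i\in I}$, and let $d(I)=\dim\sum_{i\in I}V_i$. A *budget* is a nondecreasing set function $\rho$ such that
$$d(I)\le\rho(I)\quad\text{and}\quad \log r(I)\le\rho(I)+|I|/4\qquad\text{for all }I\subseteq[N].$$
For instance, $d(I)+\log r(I)$ is always a budget.

**Theorem 4.2.** *For every description of $\mathcal S$ and every budget $\rho$,*
$$\widehat{\mathcal R}_{\mathcal S}(\mathcal A)\le\frac{\sqrt{10}\,C_0}{N}\max\Big\{\sum_{i=1}^NU_i\sqrt{y_i}\ :\ y\in[0,1]^N,\ y(I)\le\rho(I)\text{ for all }I\subseteq[N]\Big\}.$$

*Proof.* Write $f_i=\inf f_i+U_ig_i$ with $g_i:\mathcal X\to[0,1]$, taking $g_i=0$ if $U_i=0$. Fix $\eta>0$. For each sign vector $\sigma$, choose $p_\sigma$ at which $\sum_i\sigma_iU_ig_i$ is within $\eta$ of its supremum. Put $\beta_i=\mathbb E_\sigma[\sigma_ig_i(p_\sigma)]\in[-1,1]$. Then
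$$N\widehat{\mathcal R}_{\mathcal S}(\mathcal A)\le\eta+\sum_iU_i\beta_i.$$

Fix $I\subseteq[N]$. By Lemma 4.3 below, $(g_i)_{i\in I}$ has pseudo-dimension at most $10\rho(I)$. The numbers $\beta_i$ do not depend on $\sigma$, so we may use them as the weights in Theorem 3.2:
$$\sum_{i\in I}\beta_i^2=\mathbb E_\sigma\sum_{i\in I}\sigma_i\beta_ig_i(p_\sigma)\le C_0\Big(10\rho(I)\sum_{i\in I}\beta_i^2\Big)^{1/2}.$$
Thus $\sum_{i\in I}\beta_i^2\le10C_0^2\rho(I)$ for every $I$, and $y_i=\beta_i^2/(10C_0^2)$ is feasible. Since $\beta_i\le\sqrt{10}\,C_0\sqrt{y_i}$, letting $\eta\to0$ completes the proof. ∎

**Lemma 4.3.** *The pseudo-dimension of $(f_i)_{i\in I}$, and hence of $(g_i)_{i\in I}$, is at most $10\rho(I)$.*

*Proof.* Let $J\subseteq I$ be shattered with targets $z_i$. On each of the $r(J)$ regions, the functions $f_i-z_i$ for $i\in J$ are affine, with slopes in a subspace of dimension $d(J)$. Lemma 3.3 with $t=1$ gives
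$$2^{|J|}\le r(J)\,16^{d(J)}2^{|J|/4}\le2^{5\rho(J)+|J|/2}.$$
Hence $|J|\le10\rho(J)\le10\rho(I)$. ∎

By Cauchy–Schwarz, the maximum in Theorem 4.2 is at most $(\rho([N])\sum_iU_i^2)^{1/2}$. This gives $O(U\sqrt{(d+\log r)/N})$, and so recovers Theorem 4.2 of Balcan et al. [2017] from a single constraint.

We next specialize to hyperplanes. For $t\ge1$, say that $f$ is *$(t,V,U)$-delineated* if two conditions hold. First, its values lie in an interval of length $U$. Second, there are at most $t$ affine functions with slopes in $V$ such that, on each set where their sign vector is constant, $f$ is affine with slope in $V$. Taking $V=\mathbb R^d$ gives the hyperplane hypothesis of Balcan et al., with boundary faces counted as regions.

**Corollary 4.4.** *If each $f_i$ is $(t,V_i,U_i)$-delineated and $b=\log(t+1)$, then $\widehat{\mathcal R}_{\mathcal S}(\mathcal A)\le C\,\Psi_b/N$, where $C=2\sqrt{10}\,C_0$.*

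*Proof.* Lemma 3.3 gives $r(I)\le(16t)^{d(I)}2^{|I|/4}$. Since $16t\le(t+1)^4$, the function $4b\,d(I)$ is a budget. Dividing a feasible vector by $s\ge1$ shows that
$$\Psi_{sb}\le\sqrt s\,\Psi_b,\tag{3}$$
and the claim follows with $s=4$. ∎

**Computing the bound.** Round $b$ up to an integer and delete the indices with $V_i=\{0\}$. The feasible set of (2) then contains $[0,1/N]^N$, the objective is concave, and $\Psi_b\ge\max_iU_i$. A violated constraint can be found by minimizing the submodular function $b\,d(I)-y(I)$. Submodular minimization and the ellipsoid method [Grötschel et al., 1988] therefore approximate $\Psi_b$ within any fixed factor greater than 1. The running time is polynomial in $N$ and in the encoding length of $b$, the ranges $U_i$, and rational spanning sets of the $V_i$. No regions are enumerated and no profit is maximized.

### 4.1 Pricing mechanisms

For pricing mechanisms, the subspaces can be read from the bids. Let $V_i$ be the span of the vectors $a_j(q)$ such that buyer $j$ bids on $q$ in $v^i$. When there are no costs, $U_i$ can be taken to be the sum of the buyers' highest bids.

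**Theorem 4.5.** *Let $\mathcal A$ be a class of pricing mechanisms, and suppose each buyer has at most $k$ bids. Then $\widehat{\mathcal R}_{\mathcal S}(\mathcal A)=O(\sqrt{\log(nk+1)}\,\Psi_1/N)$. For non-linear pricing, let $\mu_q$ be the probability that some buyer bids on $q$. Then*
$$\mathbb E\,\widehat{\mathcal R}_{\mathcal S}(\mathcal A)=O\Big(U\sqrt{\log(nk+1)}\,\sum_q\min\Big\{\mu_q,\sqrt{\mu_q/N}\Big\}\Big).$$

*Proof.* A buyer's ranking of her bids and the empty bundle is determined by the signs of at most $\binom{k+1}2\le k^2$ utility differences. The rankings determine all purchases. Given the purchases, profit is affine with slope in $V_i$. Corollary 4.4 with $t=nk^2$, together with (3), proves the first claim.

For non-linear pricing, let $A_i$ be the set of bundles bid on in $v^i$. A vector that is feasible for $\Psi_1$ satisfies $y(I)\le|\bigcup_{i\in I}A_i|$ for all $I$. By the max-flow min-cut theorem, we can write $y_i=\sum_{q\in A_i}y_{iq}$ with $y_{iq}\ge0$ and $\sum_iy_{iq}\le1$. Let $N_q=|\{i:q\in A_i\}|$ and take $U_i=U$. Then
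$$\sum_iU\sqrt{y_i}\le U\sum_q\sum_{i:q\in A_i}\sqrt{y_{iq}}\le U\sum_q\sqrt{N_q}.$$
Finally, $\mathbb E\sqrt{N_q}\le\min\{N\mu_q,\sqrt{N\mu_q}\}$, because $N_q$ is a nonnegative integer with mean $N\mu_q$. ∎

For example, fix $n$ and $k$, and suppose the $j$th most popular bundle has probability $\Theta(j^{-\alpha})$ for some $1<\alpha<2$. Splitting the sum at $j=N^{1/\alpha}$ gives the rate $O_{\alpha,n,k}(UN^{-(1-1/\alpha)})$, however many goods there are. When there are at least $N^{1/\alpha}$ bundles, a typical sample mentions on the order of $N^{1/\alpha}$ of them. So even after all unused parameters are deleted, (1) gives only $UN^{-(1-1/\alpha)/2}$. At $\alpha=3/2$, the sample size guaranteeing error $\epsilon U$ falls from order $\epsilon^{-6}$ to order $\epsilon^{-3}$.

### 4.2 Auctions

An auction can have exponentially many boundary hyperplanes, so here we bound $r(I)$ directly. Let $V_i$ be any subspace containing $a(Q)$ for every allocation that occurs as $Q^*$ or as some $Q^{-j}$ on $v^i$, for some $p\in\mathcal X$.

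**Theorem 4.6.** *For a class $\mathcal A$ of auctions with linear boosts, $\widehat{\mathcal R}_{\mathcal S}(\mathcal A)=O(\Psi_b/N)$ with $b=\log(1+16(n+1)w)$.*

*Proof.* Let $\mathcal P_i$ group the parameters by the tuple $(Q^*,Q^{-1},\dots,Q^{-n})$ that they select on $v^i$. On each region, profit is affine with slope in $V_i$.

A subsample $I$ involves $(n+1)|I|$ maximization problems, and problem $s$ has an objective of the form $h_s(Q)+p\cdot a(Q)$. Let $Q_s$ and $Q'_s$ be its selected solutions at $p$ and $p'$, and put $G(p)=\sum_sa(Q_s)$. Let $\delta_s\ge0$ be the advantage of $Q_s$ over $Q'_s$ at $p$, and let $\delta'_s\ge0$ be the advantage of $Q'_s$ over $Q_s$ at $p'$. Then
$$\sum_s(\delta_s+\delta_s')=(p-p')\cdot(G(p)-G(p')).$$
If $G(p)=G(p')$, every advantage is zero, and the fixed tie-breaking order forces $Q_s=Q_s'$ for all $s$. So $r(I)$ is at most the number of values of $G$.

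Put $L=(n+1)w$. Each value of $G$ is an integer vector in $\sum_{i\in I}V_i$ of $\ell_1$-norm at most $L|I|$. Some $d(I)$ coordinates determine a vector in this subspace. With $z=1/(8L)$, we obtain
$$r(I)\le e^{zL|I|}\Big(\sum_{j\in\mathbb Z}e^{-z|j|}\Big)^{d(I)}\le2^{|I|/4}(1+16L)^{d(I)}.$$
Thus $b\,d(I)$ is a budget, and Theorem 4.2 applies. ∎

For $m\ge 2$, taking $V_i=\mathbb R^d$ gives $O(U\sqrt{m\log(nm)/N})$ for MBARPs and $O(U\sqrt{|\mathcal B|\log(nm)/N})$ for VCG auctions with bundle reserves. The corresponding bounds of Balcan et al. [2017, Theorems 4.15 and 4.16] have at least $m+\log n$ in place of $\log(nm)$.

## 5 Optimality of the guarantees

We now show that the list $(V_i,U_i)$ and the number $t$ support no better bound than Corollary 4.4. Throughout this section, $t\ge1$ is an integer and $b=\log(t+1)$.

**Theorem 5.1.** *For all subspaces $V_1,\dots,V_N\subseteq\mathbb R^d$ and all $U_1,\dots,U_N\ge0$, there are $(t,V_i,U_i)$-delineated functions $f_i$ on $\mathbb R^d$ whose empirical Rademacher complexity is at least $\Psi_b/(20N)$.*

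The construction uses random step functions. Let $h=\lfloor(t+1)/2\rfloor$, and let $Z$ be standard normal. Divide $[0,\infty)$ into $h$ intervals that are equally likely to contain $|Z|$, and let $k(z)$ be the index of the interval containing $|z|$. For $\xi\in\{\pm1\}^h$, define
$$g(\xi,z)=\xi[k(z)]\,\operatorname{sign}(z).$$
As a function of $z$, this has at most $2h-1\le t$ breakpoints.

*Proof of Theorem 5.1.* Take the linear forms $\ell_i$ from Lemma 5.2 below, and put
$$f_i(p)=\tfrac12U_i\big(1+g(\xi_i,\ell_i(p))\big).\tag{4}$$
For any choice of $\xi_i$, this function is $(t,V_i,U_i)$-delineated. We have $\sigma_ig(\xi_i,z)=g(\sigma_i\xi_i,z)$, and $\sigma_i\xi_i$ is uniform when $\xi_i$ is. By the lemma, the Rademacher complexity of (4), averaged over independent uniform $\xi_i$, is at least $\Psi_b/(20N)$. Some choice of the $\xi_i$ does at least as well as the average. ∎

The functions (4) are profits of truthful mechanisms. Offer the price $f_i(p)$ to a buyer of value $U_i$, reading $i$ and $\xi_i$ from the report of another buyer who is never served.

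**Lemma 5.2.** *There are linear forms $\ell_i$ with slopes in $V_i$, nonzero whenever $U_i>0$ and $V_i\ne\{0\}$, such that for independent uniform $\xi_1,\dots,\xi_N\in\{\pm1\}^h$,*
$$\mathbb E\,M(\xi)\ge\frac{\Psi_b}{10},\qquad\text{where}\quad M(\xi)=\sup_{p\in\mathbb R^d}\sum_iU_i\,g(\xi_i,\ell_i(p)).$$

The proof uses the following fact, which we derive in Appendix A from classical results.

**Lemma 5.3.** *Suppose $x\in(0,1]^N$ satisfies $x(I)\le d(I)$ for all $I$. Then there are linear forms $\ell_i$ with slopes in $V_i$ and a Gaussian vector $P\in\mathbb R^d$ such that each $Z_i=\ell_i(P)$ is standard normal and, for all bounded measurable $\varphi_i\ge0$,*
$$\mathbb E\prod_i\varphi_i(Z_i)^{x_i/2}\le\prod_i\big(\mathbb E\,\varphi_i(Z_i)\big)^{x_i/2}.$$

*Proof of Lemma 5.2.* Set $\ell_i=0$ for the indices with $U_i=0$ or $V_i=\{0\}$, and delete them. This changes neither side. Let $y$ be optimal in (2). Every $y_i$ is positive, because the feasible set is convex and contains the standard basis vectors, and the square root has infinite slope at zero.

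Apply Lemma 5.3 to $x=y/b$, and define
$$\lambda=\tfrac14\ln(2h),\qquad\beta_i=\sqrt{\lambda x_i/2},\qquad B=\sum_iU_i\beta_i.$$
Since $\sqrt{t+1}\le2h\le t+1$, we have $y_i/25\le\beta_i^2<1$. Hence $B\ge\Psi_b/5$, and it suffices to prove that $\mathbb E\,M(\xi)\ge B/2$. Order the indices so that $U_i/\beta_i$ is nonincreasing.

*Step 1: planting a parameter vector.* Draw $P$. Given $P$, draw the $\xi_i$ independently, where $\xi_i$ has density $1+\beta_ig(\xi_i,Z_i)$ with respect to the uniform distribution. This is a density because $g(\cdot,z)$ has mean zero. Let $\nu$ be the resulting law of $\xi$. Since $g(\xi_i,Z_i)^2=1$ almost surely, the mean of $g(\xi_i,Z_i)$ in this experiment is $\beta_i$. Evaluating the supremum at $p=P$ gives
$$\mathbb E_\nu M\ge B.\tag{5}$$

*Step 2: every prefix is close to uniform.* Let $D_j$ be the density of $(\xi_1,\dots,\xi_j)$ under $\nu$ with respect to the uniform distribution. Let $\Delta_j=\mathbb E_\nu\ln D_j$ be the relative entropy. Jensen's inequality gives $\Delta_j\le\ln\mathbb E_{\rm unif}D_j^2$.

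Let $P'$ be an independent copy of $P$, and put
$$Z_i'=\ell_i(P'),\qquad X_i=\mathbf 1\{k(Z_i)=k(Z'_i)\}\operatorname{sign}(Z_iZ_i').$$
Averaging over each $\xi_i$ separately, we find
$$\mathbb E_{\rm unif}D_j^2=\mathbb E_{P,P'}\prod_{i\le j}(1+\beta_i^2X_i)\le\mathbb E_{P,P'}\prod_{i\le j}\big(e^{\lambda X_i}\big)^{x_i/2}.$$
For almost every fixed $P'$, the variable $X_i$ is a function of $Z_i$ that equals each of $1$ and $-1$ with probability $1/(2h)$ and is otherwise zero. Using $2h=e^{4\lambda}$, $\cosh\lambda-1\le\lambda^2e^\lambda/2$, and $\lambda e^{-3\lambda}\le1/(3e)<1/8$, we get
$$\mathbb E_Pe^{\lambda X_i}=1+\frac{\cosh\lambda-1}{h}\le1+\lambda^2e^{-3\lambda}\le e^{\lambda/8}.$$
Apply Lemma 5.3 for fixed $P'$, with $\varphi_i=1$ for $i>j$. It yields
$$\Delta_j\le\frac18\sum_{i\le j}\beta_i^2\qquad\text{for every }j.\tag{6}$$

*Step 3: removing the planted vector.* Put $\Delta_0=0$ and $\kappa_j=\Delta_j-\Delta_{j-1}$. By the chain rule, $\kappa_j$ is the expected relative entropy of the law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$, measured against the uniform law. In particular, $\kappa_j\ge0$.

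Generate $\xi\sim\nu$ and a second sequence $\xi'$ one block at a time. At step $j$, optimally couple the conditional law of $\xi_j$ with a uniform $\xi'_j$. The blocks of $\xi'$ are then independent and uniform. By Pinsker's and Jensen's inequalities, $\Pr[\xi_j\ne\xi'_j]\le\sqrt{\kappa_j/2}$. Changing block $j$ changes $M$ by at most $2U_j$. By Cauchy–Schwarz,
$$\mathbb E_\nu M-\mathbb E_{\rm unif}M\le\sum_jU_j\sqrt{2\kappa_j}\le\Big(2B\sum_j\frac{U_j}{\beta_j}\kappa_j\Big)^{1/2}.$$

Write $\omega_j=U_j/\beta_j$ and $\omega_{N+1}=0$. These weights are nonincreasing, so summation by parts and (6) give
$$\sum_j\omega_j\kappa_j=\sum_j(\omega_j-\omega_{j+1})\Delta_j\le\frac18\sum_j\omega_j\beta_j^2=\frac B8.$$
Thus $\mathbb E_\nu M-\mathbb E_{\rm unif}M\le B/2$. Together with (5), this proves the lemma. ∎

### 5.1 Single-minded buyers

When $t=1$, we have $g(\xi,z)=\xi\operatorname{sign}(z)$. If each $V_i$ is a line spanned by a vector $a_i$, the construction leaves nothing to choose. Lemma 5.2 and Corollary 4.4 then show that, for all nonzero $a_1,\dots,a_N$ and all positive weights $U_i$,
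$$\frac{\Psi_1}{10}\le\mathbb E_\sigma\sup_{z\in\mathbb R^d}\sum_i\sigma_iU_i\operatorname{sign}(a_i\cdot z)\le2C\,\Psi_1.\tag{7}$$
So the linear dependencies among a set of points determine the Rademacher complexity of homogeneous linear classifiers on it, up to a universal constant. The same holds for pricing.

**Theorem 5.4.** *Let $\mathcal A$ be a class of pricing mechanisms for one buyer, with no costs, and let $p^\circ$ be an interior point of $\mathcal X$. Suppose that in $v^i$ the buyer is single-minded for an arbitrary bundle $q^i$, with value $U_i=p^\circ\cdot a_1(q^i)>0$. Then $\widehat{\mathcal R}_{\mathcal S}(\mathcal A)=\Theta(\Psi_1/N)$, where $V_i$ is the span of $a_1(q^i)$.*

*Proof.* The upper bound is Theorem 4.5. For the lower bound, apply (7) to the vectors $a_1(q^i)$. The supremum there is attained at a point $z$ orthogonal to none of them. Indeed, for generic small $z'$, the value at any $z$ is the average of the values at $z+z'$ and $z-z'$.

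For such a point $z$, as $\eta\downarrow0$ the profit $f_i(p^\circ-\eta z)$ tends to $\frac12U_i(1+\operatorname{sign}(a_1(q^i)\cdot z))$. Hence $N\widehat{\mathcal R}_{\mathcal S}(\mathcal A)\ge\Psi_1/20$. ∎

### 5.2 Estimation loss

A lower bound on Rademacher complexity leaves open that some algorithm learns faster. To address this, fix finitely many *types* $\tau$, each with a subspace $V_\tau$, a range $U_\tau$, and a probability $\mu_\tau>0$. Call $\mathcal D$ *admissible* if it is a mixture $\sum_\tau\mu_\tau\mathcal D_\tau$ in which every valuation drawn from $\mathcal D_\tau$ has a $(t,V_\tau,U_\tau)$-delineated profit function. Define
$$\psi=\max\Big\{\sum_\tau\mu_\tau U_\tau\sqrt{y_\tau}\ :\ 0\le y_\tau\le1,\ \ N\sum_{\tau\in I}\mu_\tau y_\tau\le b\dim\sum_{\tau\in I}V_\tau\ \text{ for all }I\Big\}.$$

**Theorem 5.5.** *For every class and every admissible distribution, a maximizer of average profit on $N$ samples has expected estimation loss $O(\psi)$. Conversely, if every $\mu_\tau\ge1/N$, there is a class for which every algorithm that selects a mechanism in the class from $N$ samples has expected estimation loss $\Omega(\psi)$ on some admissible distribution.*

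*Proof.* Let $\Psi_b(\mathcal S)$ be the value of (2) for the types drawn. Let $N_\tau$ be the number of draws of type $\tau$, and let $Y_\tau\le N_\tau$ be the total weight that an optimal solution puts on them. Taking expectations in the constraints shows that $y_\tau=\mathbb EY_\tau/(N\mu_\tau)$ is feasible for $\psi$. Two applications of Cauchy–Schwarz give
$$\mathbb E\,\Psi_b(\mathcal S)\le\sum_\tau U_\tau\,\mathbb E\sqrt{N_\tau Y_\tau}\le\sum_\tau U_\tau\sqrt{\mathbb EN_\tau\,\mathbb EY_\tau}\le N\psi.\tag{8}$$
The upper bound follows from Corollary 4.4 and Theorem 3.1.

For the lower bound, let $K\ge1$ be a constant to be chosen. Split type $\tau$ into $\lceil KN\mu_\tau\rceil$ equally likely copies. Copy $j$ inherits $V_j$ and $U_j$ from its type and has probability $\pi_j\in[1/(2KN),1/(KN)]$.

Consider (2) for the list of copies, with ranges $\pi_jU_j$. If $y$ is optimal for $\psi$, then assigning $N\pi_jy_\tau$ to each copy $j$ of $\tau$ is feasible and has value at least $\psi/\sqrt{2K}$. Lemma 5.2 therefore supplies forms $\ell_j$ with
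$$\mathbb E_\xi\sup_pF_\xi(p)\ge\frac{\psi}{10\sqrt{2K}},\qquad\text{where}\quad F_\xi(p)=\sum_j\pi_jU_j\,g(\xi_j,\ell_j(p)).$$
Let the valuations be the pairs $(j,\zeta)$ with $\zeta\in\{\pm1\}^h$, with profit $\frac12U_j(1+g(\zeta,\ell_j(p)))$. Let $\mathcal D_\xi$ give probability $\pi_j$ to $(j,\xi_j)$. This distribution is admissible, and its expected profit is a constant plus $F_\xi/2$.

Draw $\xi$ uniformly, and let $\hat p$ be the algorithm's output on a sample from $\mathcal D_\xi$. The set $T$ of copies that appear in the sample is independent of $\xi$. For $j\notin T$, the label $\xi_j$ remains uniform given the sample and $\hat p$, so its term in $F_\xi(\hat p)$ has mean zero.

The terms with $j\in T$ sum to at most their supremum over $p$. By the symmetry of the labels, the expectation of this supremum is an expected Rademacher sum, for functions with ranges at most $2U_j/(KN)$. Deleting repeated draws does not increase (2). Corollary 4.4 and (8) thus give $\mathbb EF_\xi(\hat p)\le2C\psi/K$.

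The expected estimation loss, averaged over $\xi$, is therefore at least
$$\frac\psi2\Big(\frac1{10\sqrt{2K}}-\frac{2C}K\Big).$$
This is $\Omega(\psi)$ for a sufficiently large universal constant $K$. ∎

## 6 Conclusion

For piecewise linear profit, the parameter count in the standard generalization bound is one of many constraints, one for each subsample. Imposing all of them gives an efficiently computable guarantee that is optimal for every list of subspaces and ranges.

Three questions remain open. Our general lower bound concerns the worst profit functions with a given description, and particular samples can be easier. It would be useful to know which further statistics of the bids yield sharper computable bounds. We also do not know the optimal bound when the number of hyperplanes varies widely across valuations. Finally, we have not determined whether the lower bound of Theorem 5.5 holds without the assumption $\mu_\tau\ge1/N$.

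## References

- Balcan, M.-F., DeBlasio, D., Dick, T., Kingsford, C., Sandholm, T., and Vitercik, E. (2021). How much data is sufficient to learn high-performing algorithms? In *STOC*.
- Balcan, M.-F., Sandholm, T., and Vitercik, E. (2017). Sample complexity of multi-item profit maximization. Manuscript of May 16, 2017; see arXiv:1705.00243.
- Balcan, M.-F., Sandholm, T., and Vitercik, E. (2020). Refined bounds for algorithm configuration: The knife-edge of dual class approximability. In *ICML*.
- Balcan, M.-F., Sandholm, T., and Vitercik, E. (2025). Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. *Operations Research*.
- Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376.
- Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134.
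- Bartlett, P., Indyk, P., and Wagner, T. (2022). Generalization bounds for data-driven numerical linear algebra. In *COLT*.
- Berend, D. and Kontorovich, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 83.
- Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability*, 16.
- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1.
- Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming*, 1.
- Elizalde, S. and Woods, K. (2007). Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.
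- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32.
- Morgenstern, J. and Roughgarden, T. (2016). Learning simple auctions. In *COLT*.
- Nguyen, A. T. and Nguyen, V. A. (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pachter, L. and Sturmfels, B. (2004). Tropical geometry of statistical models. *PNAS*, 101.
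- Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- Syrgkanis, V. (2017). A sample complexity measure with applications to learning optimal auctions. In *NIPS*.

## A Proof of Lemma 5.3

We use three classical theorems.

1. **Rado [1942], deficiency form.** The largest rank of a family $(a_i)_{i\in I}$ with $a_i\in V_i$ is $\min_{J\subseteq I}\big(d(J)+|I\setminus J|\big)$.
2. **Edmonds [1971].** If $x\ge0$ and $x(I)\le\operatorname{rank}(a_i)_{i\in I}$ for all $I$, then $x$ is a convex combination of indicator vectors of linearly independent subfamilies.
3. **The Brascamp–Lieb inequality, in the form of Ball [1989].** If unit vectors $u_i\in\mathbb R^d$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=\mathrm{Id}$, then for all integrable $\phi_i\ge0$,
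$$\int_{\mathbb R^d}\prod_i\phi_i(u_i\cdot z)^{c_i}\,dz\le\prod_i\Big(\int_{\mathbb R}\phi_i\Big)^{c_i}.$$

Apply the third theorem with $\phi_i$ equal to $\varphi_i$ times the standard normal density. Since $\sum_ic_i=d$, a standard Gaussian vector $G$ satisfies
$$\mathbb E\prod_i\varphi_i(u_i\cdot G)^{c_i}\le\prod_i\big(\mathbb E\,\varphi_i(u_i\cdot G)\big)^{c_i}.\tag{9}$$
Inequality (9) also holds when $\sum_ic_iu_iu_i^\top\preceq\mathrm{Id}$. To see this, complete the sum to the identity using an eigendecomposition of the difference, and assign the constant function 1 to each added vector.

*Proof of Lemma 5.3.* For each $I$, the maximum in Rado's theorem is attained outside the zero set of a nonzero polynomial on $\prod_iV_i$. One choice of vectors $a_i\in V_i$ therefore attains it for all $I$ at once. Since $x(J)\le d(J)$ and $x(I\setminus J)\le|I\setminus J|$, this choice satisfies $x(I)\le\operatorname{rank}(a_i)_{i\in I}$ for every $I$. In particular, each $a_i$ is nonzero.

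By Edmonds's theorem, there is a random independent subfamily that contains each $i$ with probability $x_i$. Let $a_{N+1},\dots,a_{N+d}$ be the standard basis vectors, and use them to extend this subfamily to a random basis $\mathcal J$. For $j>N$, put $x_j=\Pr[j\in\mathcal J]$.

Following Barthe [1998], define for invertible matrices $T$
$$\Phi(T)=\sum_{j=1}^{N+d}x_j\ln\|Ta_j\|^2-\ln(\det T)^2.$$
Hadamard's inequality gives $\prod_{j\in\mathcal J}\|Ta_j\|\ge|\det T|\,|\det(a_j)_{j\in\mathcal J}|$. Taking logarithms and averaging over $\mathcal J$ shows that $\Phi$ is bounded below. Choose $T$ with $\Phi(T)<\inf\Phi+0.3$, and put $u_j=Ta_j/\|Ta_j\|$.

We claim that $\sum_jx_ju_ju_j^\top\preceq2\,\mathrm{Id}$. Otherwise some unit vector $e$ satisfies $\sum_jx_j(u_j\cdot e)^2>2$. For $T'=(\mathrm{Id}-\frac12ee^\top)^{1/2}T$, we would then have
$$\Phi(T')-\Phi(T)=\sum_jx_j\ln\Big(1-\tfrac12(u_j\cdot e)^2\Big)+\ln2<-1+\ln2<-0.3,$$
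which contradicts the choice of $T$.

Finally, let $P=T^\top G$ and $\ell_i(p)=a_i\cdot p/\|Ta_i\|$. Then $\ell_i(P)=u_i\cdot G$ is standard normal, and (9) with $c_i=x_i/2$ for $i\le N$ proves the lemma. ∎
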